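# Rademacher Complexities and the Tradeoff Between Stream Length and Labels in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The active learning algorithm of Koltchinskii (2010) chooses a sample size $N$ by means of localized Rademacher complexities and buys the labels of the examples in a disagreement set. We bound what any other one-pass algorithm can save at a given distribution, provided that its excess risk guarantee $\delta$ is valid for all distributions of the labels. Suppose that the class has VC-dimension $V$ and contains the Bayes classifier, and that $N$ exceeds $V/\delta$ by a logarithmic factor. Then an algorithm that reads $m$ examples and buys $\nu$ labels satisfies $N/m\le\sqrt V$ and $(N/m)(N\pi_*/\nu)\le V$, up to logarithmic factors. Here $\pi_*$ is the mass of the part of the disagreement set that carries the Rademacher complexity. For every class with $V\ge2$, there are distributions at which the whole tradeoff curve is attained up to numerical constants. When the design distribution is known, the bounds also give a single algorithm that competes with all the others.

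**Keywords:** active learning, excess risk, Rademacher complexities, distribution dependent lower bounds, selective sampling

## 1. Introduction

Consider a binary classification problem in which $(X,Y)\in S\times\{-1,1\}$ has distribution $P$. Write $\Pi$ for the **design distribution** of $X$, and let $\eta(x):=\mathbb E(Y|X=x)$. The risk of a classifier $g$ is
$$L_P(g):=\mathbb P\{Y\ne g(X)\}=\tfrac12\bigl(1-\Pi(\eta g)\bigr).$$
Fix a countable class $\mathcal G$ of VC-dimension $V\ge1$. The **excess risk** is $\mathcal E_P(g):=L_P(g)-\inf_{\mathcal G}L_P$, and the **$\sigma$-minimal set** is $\mathcal G(\sigma):=\mathcal G_P(\sigma):=\{g\in\mathcal G:\mathcal E_P(g)\le\sigma\}$. Its **disagreement set** $A(\sigma)$ consists of the points at which two of its members differ. Put $\pi(\sigma):=\Pi(A(\sigma))$.

Algorithm 4 of Koltchinskii (2010) runs through dyadic levels $\sigma$. At each level it enlarges the sample until an estimate of the Rademacher complexity of $\mathcal G(\sigma)$, together with deviation terms, falls below a multiple of $\sigma$. If this happens at sample size $N$, the level costs roughly $N\pi(\sigma)$ labels. The excess risk guarantee holds for every distribution, and the cost adapts to the distribution at hand. We ask how much smaller the sample size and the number of labels could be *at that same distribution*.

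We use the following model. At step $i$, an algorithm chooses a set $\hat A_i\subset S$ on the basis of the past and of its internal randomness. It then reads $X_i$, and it buys $Y_i$ if and only if $X_i\in\hat A_i$. It cannot return to a label that it has declined. When it stops, it outputs a classifier $\hat g$, not necessarily in $\mathcal G$. The usual measurability conventions apply.

The algorithm is **$\delta$-correct** if, under every distribution $Q$ with design distribution $\Pi$, the probability that it stops with $\mathcal E_Q(\hat g)>\delta$ is at most $10^{-3}$. It has **cost** $(m,\nu)$ at $P$, where $m,\nu\ge1$, if with probability at least $3/4$ it stops after reading at most $m$ examples and buying at most $\nu$ labels. A pair is **attainable** at $P$ if it is a cost of some $\delta$-correct algorithm. That algorithm may know $\Pi$ and may be designed specially for $P$. Koltchinskii's algorithm fits the model because its active sets are nested.

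Suppose that $\mathcal G$ contains a Bayes classifier of $P$, and that $N$ exceeds the noiseless sample size $V/\sigma$ by a logarithmic factor. Our main result (Theorem 3) says that, for $\sigma\ge\delta$ and up to logarithmic factors, every attainable pair satisfies
$$\frac Nm\lesssim\sqrt V,\qquad \frac{N\pi_*}{\nu}\lesssim V,\qquad \frac Nm\cdot\frac{N\pi_*}{\nu}\lesssim V. \tag{1}$$
Here $\pi_*\le\pi(\sigma)$ is the least mass that must be removed from $S$ to reduce the Rademacher complexity by a constant factor. Thus the two savings multiply to at most $V$.

For every class with $V\ge2$, we exhibit distributions at which (1) describes all attainable pairs up to numerical constants (Theorem 6). For known $\Pi$, we also construct one algorithm that competes with every attainable pair at every $P$ whose Bayes classifier is in $\mathcal G$. It reads $\sqrt V\,m$ examples and buys $\min(V\nu,\sqrt{Vm\nu})$ labels, up to logarithmic factors and additive terms of order at most $V/\delta$ (Theorem 7).

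The lower bounds of Raginsky and Rakhlin (2011) and the minimax results of Hanneke and Yang (2015) and Hanneke (2025) concern the worst distribution in a family. The closest distribution dependent work is that of Katz-Samuels, Zhang, Jain and Jamieson (2021) and of Camilleri, Xiong, Fazel, Jain and Jamieson (2021). The former bound the number of labels from above by a Gaussian width under an optimized design. They show that this width is within a factor $V$, up to a logarithm, of the quantity given by two-point lower bounds. The middle inequality of (1) is of this known type. The latter study the tradeoff between labels and stream length by comparing $P$ with one alternative at a time. In the example of Theorem 6, such comparisons miss a factor $V$ in the product $m\nu$.

There are related results for passive certification. Mutreja and Shafer (2023), building on Paninski (2008), prove a lower bound of order $\sqrt V/\delta^2$ for verifying a classifier on a shattered set. Gollakota, Klivans and Kothari (2023) prove a bound of order $\sqrt N$ for testable learning under a given design distribution; see also Bun, Desai and Ferreira Pinto (2026). The first inequality of (1) has the order $\sqrt V/\delta^2$ on a shattered set, applies to general distributions, and exceeds $\sqrt N$ by a factor of at least $\sigma^{-1/2}$, up to a logarithm. We know of no earlier counterpart of the third inequality.

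The proof perturbs $\eta$ on a random set, chosen so that the posterior mean of the perturbation is controlled by the information gathered about it. This information is bounded in terms of the number of labels. Each example read then contributes, to the evidence against $P$, at most a multiple of that information. This is the source of the product $m\nu$. Section 2 constructs the random set, Section 3 proves the lower bounds, and Section 4 shows that they are sharp.

## 2. Localized Rademacher Complexities and Spread Distributions

Below, $c,C>0$ are numerical constants whose values may change, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Let $R_n(f):=n^{-1}\sum_{i\le n}\varepsilon_if(X_i)$, with independent random signs $\varepsilon_i$. For $\mathcal G'\subset\mathcal G$ and $B\subset S$, put
$$\phi_n(\mathcal G';B):=\mathbb E\sup_{g_1,g_2\in\mathcal G'}\bigl|R_n((g_1-g_2)I_B)\bigr|,\qquad \phi_n(\sigma;B):=\phi_n(\mathcal G(\sigma);B).$$
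This quantity is nondecreasing and subadditive in $B$, and it is at most $2\Pi(B)$. Define the **effective disagreement mass**
$$\pi_n(\sigma,\gamma):=\inf\{\Pi(A):\phi_n(\sigma;S\setminus A)\le\gamma\}.$$
It is at most $\pi(\sigma)$, and it is positive exactly when $\phi_n(\sigma;S)>\gamma$.

The next bound is the expectation inequality of Giné and Koltchinskii (2006, Theorem 3.1), applied with the envelope $2I_E$ and the covering estimate of Haussler (1995).

**Proposition 1** *Let $\Pi(E)\le q$ and $r>0$. Then*
$$\mathbb E\sup\bigl|R_n((g_1-g_2)I_E)\bigr|\le C\left[\sqrt{\frac{Vr\log(e+q/r)}{n}}+\frac{V\log(e+q/r)}{n}\right],$$
*where the supremum is over all $g_1,g_2\in\mathcal G$ with $\Pi(E\cap\{g_1\ne g_2\})\le r$.*

We next show that every separated family of sets carries a distribution whose inclusion probabilities cannot be changed much with little information. Extracting a well spread family by an extremal choice is familiar from Alweiss, Lovett, Wu and Zhang (2021). Inequality (2) resembles the entropic independence of Anari, Jain, Koehler, Pham and Vuong (2022).

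**Lemma 2** *Let $\mathcal D$ be a family of $e^H\ge2$ subsets of a set $E$ with $\Pi(E)\le q$. Suppose that $\Pi(D)\le r$ and $\Pi(D\triangle D')>r/2$ for distinct $D,D'\in\mathcal D$. Put*
$$\beta:=\frac{H}{2r\log(e+q/r)}.$$
*There is a distribution $\mu$ on $\mathcal D$ such that the functions $a(x):=\mu\{D:x\in D\}$ and $b:=a+(r/q)I_E$ have the following properties.*

*(i) $\Pi(a(1-a))\ge r/16$, $\Pi b\le2r$ and $b\le3$.*

*(ii) For any distribution $\mu'$ on $\mathcal D$, the function $M(x):=\mu'\{D:x\in D\}-a(x)$ satisfies*
$$\Pi(vM)\le\Pi(bv^2)+\beta^{-1}\mathrm{KL}(\mu'\|\mu)\quad\text{for all measurable }v\text{ with }|v|\le1. \tag{2}$$

**Proof** Let $p:=r/q$. By separation, $p<2$. Let $\psi(t):=e^t-1-t$. The family $\mathcal D$ generates a finite partition of $E$, from which we discard the null atoms. For functions $f$ that are constant on the atoms and vanish outside $E$, define
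$$\Phi(f):=\log\sum_{D\in\mathcal D}e^{\beta\Pi(fI_D)}-\beta p\,\Pi\psi(f).$$
The first term is at most $H+\beta\Pi f_+$, and $p\psi(t)-t_+\to\infty$ as $|t|\to\infty$. Hence $\Phi$ has a maximizer $f_0$. Let $\mu(D)$ be proportional to $e^{\beta\Pi(f_0I_D)}$.

Stationarity gives $a=p(e^{f_0}-1)$ on $E$. Therefore $pe^{f_0}=b$ on $E$, and $0\le f_0\le\log(1+1/p)$. All the weights $e^{\beta\Pi(f_0I_D)}$ thus lie in $[1,e^{H/2}]$, so $\mu(D)\le e^{-H/2}\le2^{-1/2}$. For independent $D,D'$ with law $\mu$,
$$\Pi(a(1-a))=\tfrac12\mathbb E\,\Pi(D\triangle D')\ge(1-2^{-1/2})r/4\ge r/16.$$
The rest of (i) is immediate.

For $v$ constant on the atoms, the inequality $\Phi(f_0+v)\le\Phi(f_0)$ rearranges to
$$\log\mathbb E_\mu e^{\beta\Pi(v(I_D-a))}\le\beta\,\Pi(b\psi(v)).$$
This extends to all bounded measurable $v$: averaging $v$ over the atoms preserves the left side and, by Jensen's inequality, does not increase the right side. Now (2) follows from the inequality $\mathbb E_{\mu'}Z\le\mathrm{KL}(\mu'\|\mu)+\log\mathbb E_\mu e^Z$ and from $\psi(t)\le t^2$ for $|t|\le1$. ■

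Taking $v=M/6$ and $v=\operatorname{sign}(M)/128$ in (2), we get
$$\Pi M^2\le\frac{12}{\beta}\mathrm{KL}(\mu'\|\mu),\qquad \Pi|M|\le\frac r{64}+\frac{128}{\beta}\mathrm{KL}(\mu'\|\mu). \tag{3}$$

## 3. Lower Bounds for Sequential Active Learning

As in Section 4 of Koltchinskii (2010), assume that $\mathcal G$ contains a Bayes classifier $g_*$ of $P$. Then $\mathcal E_P(g)=\Pi(|\eta|I_{\{g\ne g_*\}})\ge0$ for every classifier $g$. Given $\sigma\ge\delta$, $0<\gamma\le\sigma$ and $n\ge1$, denote
$$N:=\frac{n\gamma^2}{\sigma^2},\qquad \vartheta:=\frac{V\pi(\sigma)}{N\sigma^2},\qquad \Lambda:=\log(e+\vartheta).$$
In the main application, $\gamma$ is a constant multiple of $\sigma$, so $N$ is of order $n$.

**Theorem 3** *There are numerical constants $K\ge1$ and $c>0$ such that the following holds. Suppose that $g_*\in\mathcal G$ and*
$$\phi_n(\sigma;S)>\gamma,\qquad N\ge KV\Lambda/\sigma. \tag{4}$$
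*Then every pair $(m,\nu)$ attainable at $P$ satisfies*
$$m\ge\frac{cN}{\sqrt V\,\Lambda},\qquad \nu\ge\frac{cN\pi_n(\sigma,\gamma)}{V\Lambda},\qquad m\nu\ge\frac{cN^2\pi_n(\sigma,\gamma)}{V\Lambda^2}.$$

Under (4), we always have $\Lambda\le\log(e+1/\sigma)$.

For the proof, fix a $\delta$-correct algorithm with cost $(m,\nu)$ at $P$; we may take $m,\nu$ to be integers. Run it for $m$ steps, replacing $\hat A_i$ by $\emptyset$ once it has stopped or has bought $\nu$ labels. Define its labeling intensity under $P$ by
$$u(x):=\sum_{i\le m}\mathbb P\{x\in\hat A_i\}.$$
Then $u\le m$ and $\Pi u\le\nu$. Put
$$w:=\min\Bigl(m,\frac{2\nu}{\pi_n(\sigma,\gamma)}\Bigr),\qquad B:=\{u\le w\}.$$
Either $B=S$, or Markov's inequality gives $\Pi(S\setminus B)\le\pi_n(\sigma,\gamma)/2$. In both cases,
$$\phi_n(\sigma;B)>\gamma. \tag{5}$$

Let $E:=B\cap A(\sigma)\cap\{|\eta|\le1/2\}$, and equip $\mathcal G(\sigma)$ with the pseudometric $\rho(g,g'):=\Pi(E\cap\{g\ne g'\})$. Let $e^{H(r)}$ be the largest number of points with pairwise distances greater than $r/2$ in a closed ball of radius $r$ of this space. It is finite because $\mathcal G$ is a VC-class.

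**Lemma 4** *If $r\ge512\sigma$ and $H(r)>0$, then*
$$r\le Cw\sigma^2\qquad\text{and}\qquad H(r)\le C\,\frac{mw\sigma^4}{r^2}\log\Bigl(e+\frac{\pi(\sigma)}r\Bigr).$$

**Proof** Take a packing of size $e^{H(r)}$ in a ball with center $g_0$. Index its members as $g_D$, where $D=E\cap\{g_D\ne g_0\}$. Apply Lemma 2 to these sets with $q=\pi(\sigma)$, obtaining $\mu,a,b,\beta$. Put $\lambda:=128\sigma/r\le1/4$. Let $Q_D$ have design distribution $\Pi$ and regression function
$$\eta_D:=\eta-\lambda g_0(I_D-a).$$
It equals $\eta$ outside $E$, and $|\eta_D|\le3/4$ on $E$. We will use the fact that the divergence between two laws on $\{-1,1\}$ with means $s,t\in[-3/4,3/4]$ is at most $(s-t)^2/(1-t^2)\le3(s-t)^2$.

*Truncation.* Since $b$ vanishes outside $B$, the sum $\sum_i\Pi(bI_{\hat A_i})$ has expectation $\Pi(bu)\le2wr$ under $P$. Replace $\hat A_i$ by $\emptyset$ from the first step at which the partial sum would exceed $40wr$. After this change,
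$$\sum_{i\le m}\Pi(bI_{\hat A_i})\le40wr \tag{6}$$
under every distribution.

Let $\mathcal H_i$ be the history of the modified run up to step $i$, including the internal randomness. Let $\mathbb P_0$ and $\mathbb P_D$ be the laws of $\mathcal H_m$ under $P$ and $Q_D$. Let $F$ be the event that the original algorithm stops by step $m$ without having been refused a label. It is determined by $\mathcal H_m$, and $\mathbb P_0(F)\ge3/4-1/20=0.7$.

*The excess risk.* On $F$, define $\hat D:=E\cap\{\hat g\ne g_0\}$ and
$$Z:=\Pi\bigl((I_D-a)(I_D-I_{\hat D})\bigr)\le2r.$$
The formula for the risk gives
$$\mathcal E_{Q_D}(\hat g)\ge L_{Q_D}(\hat g)-L_{Q_D}(g_D)=L_P(\hat g)-L_P(g_D)+\lambda Z\ge\lambda Z-\sigma.$$
If $Z>r/64$, this exceeds $\sigma\ge\delta$. Write $\mathbb P$ for the joint law of $(D,\mathcal H_m)$ when $D$ has law $\mu$ and the data come from $Q_D$. Correctness implies
$$\mathbb P(F\cap\{Z>r/64\})\le10^{-3}. \tag{7}$$

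On the other hand, fix $\hat D$ and let $D$ have a law $\mu'$, with $M$ as in Lemma 2. Then
$$\mathbb E_{\mu'}Z=\Pi(a(1-a))+\Pi\bigl(M(1-a-I_{\hat D})\bigr)\ge r/16-\Pi|M|.$$
By (3), this is at least $r/32$ when $\mathrm{KL}(\mu'\|\mu)\le2^{-13}\beta r$. Since $Z\le2r$, we obtain
$$\mathrm{KL}(\mu'\|\mu)\le2^{-13}\beta r\quad\Longrightarrow\quad\mu'\{Z>r/64\}\ge1/128. \tag{8}$$

*The first bound.* By (8) with $\mu'=\mu$, the event in (7) has probability at least $0.7/128$ under $\mu\times\mathbb P_0$. By the chain rule and (6),
$$\mathrm{KL}(\mu\times\mathbb P_0\|\mathbb P)\le3\lambda^2\,\mathbb E_0\sum_i\Pi\bigl(a(1-a)I_{\hat A_i}\bigr)\le120\lambda^2wr.$$
Pinsker's inequality and (7) therefore give
$$\lambda^2wr\ge c_1 \tag{9}$$
for a numerical constant $c_1>0$. This is the first claim.

*The second bound.* It suffices to prove that $mw\lambda^4r>c_2\beta$ for a small numerical constant $c_2$. Suppose not. By (9),
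$$m\lambda^2\le(c_2/c_1)\beta\le\beta/6.$$
Let $\mu_i$ be the posterior law of $D$ given $\mathcal H_i$, and let $M_i$ be the corresponding function of Lemma 2. Let $\mathcal I\le H(r)$ be the mutual information between $D$ and $\mathcal H_m$. Then $\mathbb E\,\mathrm{KL}(\mu_i\|\mu)\le\mathcal I$ for every $i$.

Use the chain rule and the inequality $(I_D-a)^2\le I_D+a$, and then condition on $\mathcal H_{i-1}$, which determines $\hat A_i$. This gives
$$\mathcal I\le\mathbb E_\mu\mathrm{KL}(\mathbb P_D\|\mathbb P_0)\le3\lambda^2\sum_i\mathbb E\,\Pi\bigl((2a+M_{i-1})I_{\hat A_i}\bigr).$$
By (2) with $v=I_{\hat A_i}$ and by (6), the right side is at most
$$3\lambda^2(120wr+m\mathcal I/\beta)\le360\lambda^2wr+\mathcal I/2.$$
Since $w\le m$, it follows that
$$\mathcal I\le720\lambda^2wr\le720(c_2/c_1)\beta r. \tag{10}$$

Let $\bar{\mathbb P}:=\mathbb E_\mu\mathbb P_D$. Under this mixture, given $\mathcal H_{i-1}$, the point $X_i$ has law $\Pi$ and its label has regression function $\eta-\lambda g_0M_{i-1}$. The chain rule, (3) and (10) yield
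$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)\le3\lambda^2\sum_i\mathbb E\,\Pi M_{i-1}^2\le\frac{36\lambda^2m\,\mathcal I}{\beta}\le36\cdot720\,c_2.$$
For small $c_2$, Pinsker's inequality gives $\bar{\mathbb P}(F)\ge0.65$. By (10) and Markov's inequality, $\mathrm{KL}(\mu_m\|\mu)\le2^{-13}\beta r$ with probability at least $0.95$. Applying (8) to $\mu_m$ shows that the event in (7) has probability at least $0.6/128>10^{-3}$, a contradiction. ■

**Proof of Theorem 3** Put $r_0:=\kappa n\gamma^2/(V\Lambda)$, where $\kappa\in(0,1)$ is a numerical constant chosen below. Take $K\ge512/\kappa$, so that $r_0\ge512\sigma\ge\gamma$. We have
$$\log(e+\pi(\sigma)/r_0)=\log(e+\vartheta\Lambda/\kappa)\le\Lambda(2+\log(1/\kappa)).$$
Hence, for $r=r_0$ and $q=\pi(\sigma)$, the bound of Proposition 1 is at most $C\gamma(\sqrt{\kappa'}+\kappa')$, where $\kappa':=\kappa(2+\log(1/\kappa))$. Fix $\kappa$ so that this is at most $\gamma/8$.

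Two members of $\mathcal G(\sigma)$ disagree on a subset of $\{|\eta|>1/2\}$ of mass at most $4\sigma\le r_0$. So $\phi_n(\sigma;B\setminus E)\le\gamma/8$, and (5) gives $\phi_n(\sigma;E)>7\gamma/8$.

We bound the last quantity by chaining. Let $J\ge0$ be the least integer with $2^{-J}\le r_0$, and let $T_0:=\{g_*\}$. For each $g\in T_j$, choose a maximal subset of the ball of radius $2^{-j}$ around $g$ that contains $g$ and has pairwise distances greater than $2^{-j-1}$. Let $T_{j+1}$ be the union of these subsets. Then $T_j$ is a $2^{-j}$-net, each member of $T_{j+1}$ has a parent in $T_j$ within distance $2^{-j}$, and
$$\log|T_{j+1}|\le H_j:=\sum_{i\le j}H(2^{-i}).$$
If $H_j=0$, the only link at level $j$ is zero. Otherwise $H_j\ge\log2$. Apply Bernstein's maximal inequality to the links, and Proposition 1 to the differences between classifiers and their approximations in $T_J$. This gives
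$$\frac{7\gamma}8<\phi_n(\sigma;E)\le\frac\gamma4+C\sum_{j<J}\left[\sqrt{\frac{2^{-j}H_j}{n}}+\frac{H_j}{n}\right]. \tag{11}$$

In particular, $H(r)>0$ for some $r>r_0$. The first bound of Lemma 4 gives
$$w\ge\frac{cr_0}{\sigma^2}\ge\frac{cN}{V\Lambda}.$$
The second bound gives $H_j\le C\Theta4^j$ for $j<J$, where $\Theta:=mw\sigma^4\Lambda$. Summing the geometric series in (11), we get
$$\gamma\le C\left[\sqrt{\frac{\Theta}{nr_0}}+\frac{\Theta}{nr_0^2}\right].$$
Since $r_0\ge\gamma$, this forces $\Theta\ge cn\gamma^2r_0$, that is, $mw\ge cN^2/(V\Lambda^2)$. The theorem follows from these two bounds and the definition of $w$. ■

The result can also be expressed through the full disagreement mass $\pi(\sigma)$, which governs the cost of Koltchinskii's algorithm.

**Corollary 5** *Under the assumptions of Theorem 3, with $K$ large enough, suppose that $\phi_n(\sigma;S)>2\gamma$. Then every attainable pair satisfies*
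$$\frac Nm\cdot\frac{N\pi(\sigma)}{\nu}\le CV\vartheta\log^2(e+\vartheta).$$

**Proof** If $\phi_n(\sigma;S\setminus A)\le\gamma$, then $\phi_n(\sigma;A)>\gamma$. Proposition 1 with $r=q=\Pi(A)$ gives $\gamma<C(\sqrt{V\Pi(A)/n}+V/n)$, and $V/n\le\gamma/K$ by (4). Thus $\pi_n(\sigma,\gamma)\ge cn\gamma^2/V=c\pi(\sigma)/\vartheta$, and Theorem 3 applies. ■

**Remark.** Corollary 12 of Koltchinskii (2010) assumes that $|\eta|\ge h$ and that the capacity function is bounded by $\tau_0$. Then $\pi(\sigma)\le\tau_0\sigma/h$ for $\sigma\le h$. If $N$ is at least of order $V/(h\sigma)$, which up to logarithms is the sample size bound used there, then $\vartheta\le C\tau_0$. In this case, for bounded $\tau_0$ and small $h$, the two savings multiply to $O(V)$.

## 4. Sharpness of the Bounds and a Competitive Algorithm

Let $V\ge2$ and $d:=V-1$, and let $x_0,\dots,x_d$ be shattered by $\mathcal G$. Fix $g_*\in\mathcal G$ and $h\ge32\delta$. Put $\sigma:=16\delta$ and $q:=\sigma/h\le1/2$. Define $P$ by
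$$\Pi\{x_0\}=1-q,\quad \eta(x_0)=g_*(x_0),\qquad \Pi\{x_i\}=q/d,\quad\eta(x_i)=hg_*(x_i),\quad 1\le i\le d.$$

**Theorem 6** *There is a numerical constant $h_0\in(0,1/4]$ such that, for $32\delta\le h\le h_0$, every pair attainable at this $P$ satisfies*
$$m\ge\frac{c\sqrt V}{h\delta},\qquad\nu\ge\frac c{h^2},\qquad m\nu\ge\frac{cV}{h^3\delta}.$$
*Conversely, every pair satisfying these inequalities with a sufficiently large numerical constant in place of $c$ is attainable.*

**Proof** The set $\mathcal G(\sigma)$ consists of the members of $\mathcal G$ that agree with $g_*$ at $x_0$, so $\pi(\sigma)=q$. Take $\gamma=\sigma$ and $n=\lfloor d/(5h\sigma)\rfloor$. For small $h_0$, we have $t:=nq/d\ge1$.

The sum of the random signs attached to $x_i$, $i\ge1$, has second moment $t$ and fourth moment at most $4t^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt t/2$. If $B$ contains at least half of $x_1,\dots,x_d$, then
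$$\phi_n(\sigma;B)\ge\tfrac12\sqrt{dq/n}>\sigma.$$
So $\pi_n(\sigma,\sigma)\ge q/2$. Also $\vartheta\le20$, and (4) holds for small $h_0$. Theorem 3 gives the lower bounds.

For the converse, it suffices to attain
$$\Bigl(\frac{C_1V}{h\delta\sqrt k},\ \frac{C_1\sqrt k}{h^2}\Bigr)\quad\text{for every real }k\in[1,V], \tag{12}$$
since one can then choose $\sqrt k=\min(\sqrt V,\nu h^2/C_1)$.

The algorithm tests whether the distribution is $P$. If the test accepts, it outputs $g_*$. Otherwise, it minimizes the empirical risk on a fresh sample large enough to give accuracy $\delta$ with probability $1-10^{-4}$.

For a distribution $Q$ with regression function $\eta_Q$, put $\Delta_i:=\eta_Q(x_i)-\eta(x_i)$. If $\mathcal E_Q(g_*)>\delta$, then either $g_*(x_0)\eta_Q(x_0)<0$, or
$$d^{-1}\sum_{i=1}^d|\Delta_i|>h/16. \tag{13}$$
To detect the first case, buy 14 labels at $x_0$ and reject if any differs from $g_*(x_0)$.

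To detect (13), we divide the budget among scales, following Levin's work investment strategy (see Goldreich, 2014). For $0\le j\le\lceil\log_2d\rceil$ and a large constant $C_0$, let
$$k_j:=\min(40k,2^{-j}d),\qquad s_j:=C_0\,2^{-9j/8}h^{-2}k_j^{-1/2}.$$
Include each $i\in\{1,\dots,d\}$ in a set $T_j$ independently with probability $2^jk_j/d$. Read two batches of examples, whose sizes are independent Poisson variables with mean $s_jd/q$. Buy the labels at the points $x_i$, $i\in T_j$. Let $U_i$ and $U_i'$ be the sums of $Y-\eta(x_i)$ over the examples at $x_i$ in the two batches. Reject if, for some $j$,
$$W_j:=\sum_{i\in T_j}U_iU_i'>40\,s_j2^{5j/8}k_j^{1/2}.$$

Given $T_j$, the variables $U_i,U_i'$ are independent, with means $s_j\Delta_i$ and variances at most $4s_j$. With $\Sigma_j:=\sum_{i\in T_j}\Delta_i^2$, this gives
$$\mathbb E(W_j|T_j)=s_j^2\Sigma_j,\qquad\operatorname{Var}(W_j|T_j)\le16s_j^2|T_j|+8s_j^3\Sigma_j.$$
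Under $P$, Chebyshev's inequality bounds the probability of rejection by $\sum_j2^{-j/4}/100<0.1$.

Now suppose that (13) holds. Since $\sum_{l\le d}(d/l)^{7/8}\le8d$, there is an $l$ such that at least $l$ of the $|\Delta_i|$ are at least $(h/128)(d/l)^{7/8}$. Choose $j$ with $2^{j-1}<d/l\le2^j$.

With probability at least $0.9$, the set $T_j$ contains at least $k_j/2$ of these indices. Indeed, either $T_j$ contains all indices, or their number in $T_j$ is binomial with mean at least $k_j\ge40$. On this event, $s_j\Sigma_j\ge cC_02^{5j/8}k_j^{1/2}$. For large $C_0$, the conditional mean of $W_j$ is then at least twice the threshold, and the conditional probability of acceptance is at most
$$\frac{64|T_j|}{(s_j\Sigma_j)^2}+\frac{32}{s_j\Sigma_j}.$$
Since $\mathbb E|T_j|=2^jk_j$ and $k_j\ge1/2$, the total probability of acceptance is at most $0.2$ for large $C_0$.

A majority vote over a constant number of repetitions reduces both errors to $10^{-4}$, so the algorithm is $\delta$-correct. In one repetition, the expected numbers of labels and of examples are
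$$\sum_j2s_j2^jk_j\le\frac{C\sqrt k}{h^2},\qquad\sum_j\frac{2s_jd}{q}\le\frac{CV}{h\delta\sqrt k},$$
where we used $2^{-j-1}k\le k_j\le40k$. Markov's inequality gives (12). ■

**Remark.** Any *single* alternative satisfying (13) can be distinguished from $P$ with $O(1/(h\delta))$ examples and $O(h^{-2})$ labels, so two-point arguments cannot give the dependence on $V$. Also, the second condition in (4) cannot be omitted. For $h=1$, the Rademacher complexity is of order $\sigma$ when $n$ is of order $V/\sigma$, yet $O(1/\delta)$ labeled examples certify that $g_*$ has risk at most $\delta$.

The algorithms just constructed are tailored to one distribution. We now give one that depends only on $\mathcal G$, $\Pi$ and $\delta$. It keeps Koltchinskii's elimination scheme, but uses Rademacher complexities to choose the active sets as well. Related ways of sampling only part of the disagreement set are due to Zhang and Chaudhuri (2014) and Katz-Samuels et al. (2021). Let $J:=\lceil C\log(eV/\delta)\rceil$ with $C$ large.

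**Algorithm 1.** Start with $\hat{\mathcal G}:=\mathcal G$. For $\sigma=1,\frac12,\frac14,\dots$, as long as $\sigma>\delta$, put $\gamma:=\sigma/(32(J+1))$ and do the following.

1. Let $A_{-1}$ be the disagreement set of $\hat{\mathcal G}$. For $0\le j\le J$, choose $A_j$ with $\phi_{2^j}(\hat{\mathcal G};S\setminus A_j)\le\gamma$ and with mass within $2^{-J}$ of the infimum. Take $A_j=\emptyset$ whenever possible. Put $B_j:=(A_{-1}\cap\dots\cap A_{j-1})\setminus A_j$.
2. For each nonempty $B_j$, read $2^j$ fresh examples and buy the labels of those in $B_j$. Estimate $L(g)-L(g')$ by the sum over $j$ of the sample means of $\frac12Y(g'-g)(X)I_{B_j}(X)$.
3. Perform step 2 independently $2J+1$ times, and let $\hat\Delta(g,g')$ be the median estimate. Keep those $g\in\hat{\mathcal G}$ for which $\sup_{g'\in\hat{\mathcal G}}\hat\Delta(g,g')\le\sigma/4$.

Output any remaining classifier, or an arbitrary one if none remains.

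In the next statement, $\lesssim$ hides a numerical constant and a fixed power of $\log(eV/\delta)$.

**Theorem 7** *For $\delta\in(0,1)$, Algorithm 1 is $\delta$-correct. Let $P$ have design distribution $\Pi$ and a Bayes classifier in $\mathcal G$, and let $(m,\nu)$ be attainable at $P$. Then Algorithm 1 has a cost $(\bar m,\bar\nu)$ at $P$ with*
$$\bar m\lesssim\sqrt V\,m+\frac V\delta,\qquad\bar\nu\lesssim\min\bigl(V\nu,\sqrt{Vm\nu}\bigr)+V\sup_{\sigma\ge\delta}\frac{\pi(\sigma)}\sigma.$$

**Proof** By Proposition 1, $A_J=\emptyset$, so the sets $B_j$ partition $A_{-1}$. Under any $Q$ with design distribution $\Pi$, the estimate in step 2 is unbiased. By symmetrization, its expected uniform error is at most
$$\sum_j\phi_{2^j}(\hat{\mathcal G};B_j)\le(J+1)\gamma=\sigma/32.$$
Hence each repetition has uniform error at most $\sigma/8$ with probability at least $3/4$. By Hoeffding's inequality, with probability at least $1-10^{-3}$ the medians have this accuracy in all rounds. On that event, induction shows that
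$$\mathcal G_Q(\sigma/4)\subset\hat{\mathcal G}\subset\mathcal G_Q(\sigma)$$
whenever the algorithm reaches level $\sigma$, including the level at which it stops. This proves correctness.

Consider a round under $P$ that starts with these inclusions. Then $\Pi(A_j)\le\pi_{2^j}(\sigma,\gamma)+2^{-J}$. The expected number of labels in one repetition is therefore at most
$$3+2\sum_{j<J}2^j\pi_{2^j}(\sigma,\gamma).$$
Let $n_0:=KV\sigma\gamma^{-2}\log(e+1/\sigma)\lesssim V/\sigma$, and write $\pi_n=\pi_n(\sigma,\gamma)$. For $n<n_0$, we have $n\pi_n\lesssim V\pi(\sigma)/\sigma$. For $n\ge n_0$, either $\phi_n(\sigma;S)\le\gamma$ and $\pi_n=0$, or (4) holds. In the latter case, Theorem 3 gives
$$n\lesssim\sqrt V\,m,\qquad n\pi_n\lesssim V\nu,\qquad(n\pi_n)^2\le n^2\pi_n\lesssim Vm\nu.$$
The last two inequalities bound the expected number of labels. The first shows that the least $j$ with $A_j=\emptyset$ satisfies $2^j\lesssim\sqrt V\,m+V/\sigma$, and all later sets $B_j$ are empty. It remains to sum over repetitions and rounds and to apply Markov's inequality. ■

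**Remark.** None of the leading terms in Theorem 7 can be reduced in order. Take $h=32\delta\le h_0$ in Theorem 6, and let $g_*$ range over all $2^d$ patterns on $x_1,\dots,x_d$, with a fixed sign at $x_0$. At each of these distributions, the pairs (12) give $\sqrt{Vm\nu}\asymp V/\delta^2$ for every $k$. They also give $\sqrt V\,m\asymp V/\delta^2$ for $k=V$ and $V\nu\asymp V/\delta^2$ for $k=1$. The additive terms are at most $V/\delta$.

Suppose that one $\delta$-correct algorithm has $\min(\bar m,\bar\nu)\le t$ at all these distributions, and cut it off after $t$ labels. With probability at least $0.74$, it recovers at least $15/16$ of the signs. Thus the average total variation distance between its histories under neighboring patterns is at least $0.38$. By the chain rule, the average divergence is at most $12h^2t/d$. Pinsker's inequality gives $t\ge cV/\delta^2$, as in the usual Assouad argument.

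## References

[1] Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021) Improved bounds for the sunflower lemma. *Annals of Mathematics,* 194, 795–815.

[2] Anari, N., Jain, V., Koehler, F., Pham, H.T. and Vuong, T.-D. (2022) Entropic independence: optimal mixing of down-up random walks. In: *STOC 2022.*

[3] Bun, M., Desai, R. and Ferreira Pinto Jr., R. (2026) Testing distributions against bounded distinguishers. arXiv:2607.15645.

[4] Camilleri, R., Xiong, Z., Fazel, M., Jain, L. and Jamieson, K. (2021) Selective sampling for online best-arm identification. In: *NeurIPS 2021.*

[5] Giné, E. and Koltchinskii, V. (2006) Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability,* 34, 1143–1216.

[6] Goldreich, O. (2014) On multiple input problems in property testing. In: *APPROX/RANDOM 2014.*

[7] Gollakota, A., Klivans, A. and Kothari, P. (2023) A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In: *STOC 2023.*

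[8] Hanneke, S. (2025) Agnostic active learning is always better than passive learning. In: *NeurIPS 2025.*

[9] Hanneke, S. and Yang, L. (2015) Minimax analysis of active learning. *Journal of Machine Learning Research,* 16, 3487–3602.

[10] Haussler, D. (1995) Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A,* 69, 217–232.

[11] Katz-Samuels, J., Zhang, J., Jain, L. and Jamieson, K. (2021) Improved algorithms for agnostic pool-based active classification. In: *ICML 2021.*

[12] Koltchinskii, V. (2010) Rademacher complexities and bounding the excess risk in active learning. *Journal of Machine Learning Research,* 11, 2457–2485.

[13] Mutreja, S. and Shafer, J. (2023) PAC verification of statistical algorithms. In: *COLT 2023.*

[14] Paninski, L. (2008) A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory,* 54, 4750–4755.

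[15] Raginsky, M. and Rakhlin, A. (2011) Lower bounds for passive and active learning. In: *NIPS 2011.*

[16] Zhang, C. and Chaudhuri, K. (2014) Beyond disagreement-based agnostic active learning. In: *NIPS 2014.*
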